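# The Exact Boundary Between Privacy and Utility for Counting Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of at most $n$ tuples, from a domain of size $m\gg n$, is to be published as a view from which any given counting query can be estimated. Rastogi, Suciu and Hong proposed random deletions and insertions for this task. Their requirement, $(d,\gamma)$-privacy, keeps a prior of at most $d$ from rising above $\gamma$. We determine how far their accuracy can be improved, including the leading constant. Fix $\gamma$, keep $d<\gamma$ bounded away from $\gamma$, and put
$$\sigma^2=\frac{md\,\gamma(1-\gamma)}{4(\gamma-d)^2}.$$
Whenever $1\ll\sigma\ll n$, the best worst-case confidence intervals over all algorithms and estimators are asymptotically those of a Gaussian with variance $\sigma^2$. The same method gives exact constants for pure differential privacy on sets, with $\epsilon$ bounded away from zero.

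We also treat adversaries who know that each of $n$ individuals contributes one tuple, and for whom the individuals are only $k$-wise independent. For $d\to0$, $(1+\Omega(1))n\le dm\ll n^2$ and $k=\Theta(n)$, we find the optimal variance in closed form. It falls as $k$ grows up to an explicit fraction of $n$, and then stops falling. For the same range of $d$ and $k=o(n)$, no private algorithm is useful.

## 1 Introduction

A curator who publishes a table does not know which questions will be asked of it. The view has to support every counting query while protecting every tuple. A simple approach is to delete some true tuples, insert many false ones, and let users correct their counts for the noise. This treats each tuple separately, although the curator sees the whole table. One might hope to gain from correlated noise, from a different encoding, or from a nonlinear estimator.

We show that, over a wide range of parameters, these options do not improve even the leading constant of the error of properly tuned insertions and deletions.

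### 1.1 Background

Rastogi, Suciu and Hong [1] call an algorithm useful if it estimates each counting query within $O(\sqrt n)$ with high probability. Their insert-remove algorithm, a form of randomized response [2], is private and useful for $d=O(n/m)$. Extending [3], they rule out useful algorithms for $d=\Omega(n/\sqrt m)$. They also show that $\epsilon$-indistinguishable views are essentially uninformative when $e^\epsilon\le cm/n^2$, and they study *exclusive* adversaries, which model linking attacks.

Later lower bounds for related tasks lose constant or logarithmic factors. Examples are two-party inner products [4] and the release of query workloads [5, 6]. Exact results are known for a single count [7], for a one-dimensional mean [8], and for distribution estimation in the local model [9, 10]. In the local model, records are randomized separately by assumption. Here we have to prove that joint randomization does not help. We know of no earlier sharp constant for the problem of [1].

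Arbitrary correlations make privacy incompatible with utility [1, 11]. Guarantees are known for log-submodular priors [12], and for positively affiliated or weakly dependent priors [13]. These conditions do not cover $k$-wise independence.

### 1.2 Our Contributions

We say that the *optimal error is* $\sigma$ if the best achievable worst-case probability of an error at most $z\sigma$ tends to that of a Gaussian with standard deviation $\sigma$, for every $z>0$ (Definition 2.5). Table 1 lists our results.

| Privacy requirement | Size of $I$ | Optimal $\sigma^2$ | Conditions |
|---|---|---|---|
| $(d,\gamma)$-privacy | $\le n$ | $\dfrac{md\gamma(1-\gamma)}{4(\gamma-d)^2}$ | $\limsup d<\gamma$ |
| $\epsilon$-differential privacy (add or remove a tuple) | $\le n$ | $\dfrac{me^\epsilon}{4(e^\epsilon-1)^2}$ | $\liminf\epsilon>0$ |
| $\epsilon$-indistinguishability (replace a tuple) | $n$ | $\dfrac{me^\epsilon\left(1+\sqrt{1+e^\epsilon n/m}\right)}{2(e^\epsilon-1)^2}$ | $\liminf\epsilon>0$, $e^\epsilon=O(m/n)$ |
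| No positive leakage to $k$-wise independent exclusive adversaries | $n$ | $\dfrac n4\min\limits_{0<\alpha\le\tau}\left[\dfrac{1-\alpha}{\alpha}+\dfrac1{\lambda\alpha(1-\alpha)}\right]$ | $d\to0$, $\liminf dm/n>1$, $k/n\to\tau>0$ |

Table 1: Optimal errors. All rows assume $n=o(m)$, $\sigma\to\infty$ and $\sigma=o(n)$. Here $\gamma$ is fixed and $\lambda=\frac{\gamma(1-d)}{d(1-\gamma)}\frac nm$.

All four lower bounds come from one theorem. It turns a bound on the sum of the squared posterior probabilities into a Gaussian lower bound on the error. Its proof gives the user some extra random queries that are slightly correlated with the database. These barely affect privacy, but after seeing them, the coordinates of the next such query are nearly independent.

This step adapts the conditioning argument of Montanari [14] and of Raghavendra and Tan [15]. The passage to a Gaussian location problem follows Hájek and Le Cam [16]. The algorithm for the last row caps the number of true tuples it keeps; sampling was used against correlations earlier in [17].

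**Overview.** Sec. 2 gives the definitions. Sec. 3 proves the general lower bound, and Sec. 4 gives matching algorithms. Sec. 5 treats exclusive adversaries. Technical lemmas are proved in the appendices.

## 2 Notations and Definitions

An instance is a set $I\subseteq D$, where $|D|=m$. An algorithm outputs a view $V$, from an arbitrary countable set, with probability $\Pr[V\mid I]$.

Limits are taken as $n\to\infty$ with $n=o(m)$. The parameter $\gamma\in(0,1)$ is fixed, while $m,d,k,\epsilon$ and the algorithm may depend on $n$. We write $G$ for a standard normal variable, $\varphi_v$ for the density of $N(0,v)$, and $\Psi(z)=\Pr[|G|\le z]$.

### 2.1 Classification of Adversaries

An adversary is a prior on instances. As in [1], it is *$d$-bounded* if every tuple has probability at most $d$ or equal to $1$. It is *$d$-independent* if, in addition, the tuples occur independently.

**Definition 2.1.** A $d$-bounded adversary is *$(d,k)$-exclusive* if there is a partition $D=S_1\cup\dots\cup S_n$ such that $I=\{X_1,\dots,X_n\}$ with $X_i\in S_i$, and any $k$ of the $X_i$ are independent.

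The algorithm knows $n$ but not the partition.

### 2.2 Privacy Definitions

**Definition 2.2.** Let $d<\gamma$. An algorithm is *$(d,\gamma)$-private* [1] if
$$\tfrac d\gamma\Pr[t]\le\Pr[t\mid V]\le\gamma$$
for all $d$-independent adversaries, all views of positive probability, and all $t$ with $\Pr[t]\le d$. It is *$(d,\gamma,k)$-safe* if the right-hand inequality holds in the same way for all $(d,k)$-exclusive adversaries.

**Definition 2.3.** An algorithm is *$(K_+,K_-)$-bounded* if for all $V$, $I$ and $t\notin I$,
$$K_-^{-1}\Pr[V\mid I]\le\Pr[V\mid I+t]\le K_+\Pr[V\mid I].$$
The case $K_\pm=e^\epsilon$ is *$\epsilon$-differential privacy*. An algorithm on $n$-sets is *$\epsilon$-indistinguishable* if replacing one tuple changes each $\Pr[V\mid I]$ by a factor of at most $e^\epsilon$.

**Proposition 2.4.** *An algorithm is $(d,\gamma)$-private if and only if it is $(K_+,K_-)$-bounded with $K_+=\frac{\gamma(1-d)}{d(1-\gamma)}$ and $K_-=\frac\gamma d$.*

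**Proof:** This is the calculation behind Proposition 2.5 of [1]. A tuple with prior $p$ and likelihood ratio $r$ has posterior $pr/(pr+1-p)$. Consider an adversary who knows the status of all other tuples. Taking $p=d$ forces $r\le K_+$, and letting $p\to0$ forces $r\ge d/\gamma$.

Conversely, under an independent prior the numerator and denominator of $r$ average over the same distribution of the other tuples. So $d/\gamma\le r\le K_+$, which gives both inequalities. ∎

### 2.3 Utility

A query is a set $Q\subseteq D$, and its answer is $Q(I)=|Q\cap I|$. The *coverage* of an algorithm and an estimator on a family $\mathcal I$ of instances is
$$\mathrm{cov}(r)=\min_{I\in\mathcal I,\ Q\subseteq D}\Pr\big[\,|EST(Q,V)-Q(I)|\le r\,\big].$$
Usefulness asks that $\mathrm{cov}(\rho\sqrt n)$ be close to $1$ for a large constant $\rho$.

**Definition 2.5.** For a given privacy requirement and family $\mathcal I$, the *optimal error is $\sigma$* if both of the following hold.

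- All private algorithms and all estimators have $\limsup\mathrm{cov}(z\sigma)\le\Psi(z)$ for every $z>0$.
- Some private algorithm and estimator have $\mathrm{cov}(z\sigma)\to\Psi(z)$ for every $z>0$.

## 3 Impossibility Results

### 3.1 The Strong Impossibility Result

Put $p=n/m$. Under the *product prior*, each tuple belongs to $I$ independently with probability $p$. Under the *uniform prior*, $I$ is a uniformly random $n$-set. In both cases let $\xi_t=\mathbf 1[t\in I]-p$.

A *probe of strength $\theta$* is a random $y\in\{\pm1\}^D$ whose coordinates, given $I$, are independent with means $\theta\xi_t$. Given $I$, probes are independent of each other and of $V$. The query $Q_y=\{t:y_t=1\}$ satisfies
$$2Q_y(I)=|I|+p\sum_t y_t+\langle y,\xi\rangle. \tag{1}$$

Observing a fixed number of probes $y^1,\dots,y^j$ of strength $\theta=o(1)$ multiplies the posterior probability of $I$ by a normalizing constant and by
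$$\prod_{t\in I}g_t,\qquad g_t=\prod_{i\le j}\frac{1+\theta(1-p)y^i_t}{1-\theta p\,y^i_t}=1+o(1). \tag{2}$$
The $o(1)$ is uniform over tuples and outcomes.

**Theorem 3.1** (Strong Impossibility). *Let $F=F(n)$ satisfy $nF\to\infty$ and $\limsup F<1$. Under the product prior, assume also $F\to0$. Suppose the following holds for all fixed $M>0$ and $j\ge0$: if $Z$ consists of $V$ and $j$ probes of strength $M/\sqrt{nF}$, then $b=\mathbf E[\xi\mid Z]$ satisfies*
$$\mathbf E\big(\|b\|_2^2-nF\big)_+=o(nF). \tag{3}$$
*Then every estimator has $\limsup\mathrm{cov}(z\sigma)\le\Psi(z)$ for all $z>0$, where*
$$\sigma^2=\frac{n(1-F)}{4F}.$$
*Under the uniform prior, $\mathcal I$ is the family of $n$-sets. Under the product prior, it is any family of prior probability $1-o(1)$.*

**Proof:** We may pass to subsequences, so assume that $F$ converges. Fix $M\ge1$ and $\delta>0$. Let $\mathbf E_0$ refer to the experiment in which $y$ is uniform and independent of $(I,Z)$. Given $Z$, a further probe of strength $h/\sqrt{nF}$ has the following density with respect to the uniform distribution:
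$$L_h(y)=\mathbf E\Big[\prod_t\big(1+h\xi_ty_t/\sqrt{nF}\big)\,\Big|\,Z\Big].$$
Put $T=\langle b,y\rangle/\sqrt{nF}$ and $u=\|b\|_2^2/(nF)$. By Lemma A.1, the number of probes in $Z$ can be chosen, depending on $n$, so that (3) holds and
$$\sup_{|h|\le M}\mathbf E_0\big|L_h-e^{hT-h^2u/2}\big|\to0. \tag{4}$$

Under $\mathbf E_0$ and given $Z$, the variable $T$ has variance $u$. It is a sum of independent centered terms, each bounded by $(nF)^{-1/2}$. By (3) and the central limit theorem, along a subsequence $(T,u)$ converges in law to a pair $(T_\infty,u_\infty)$. Here $u_\infty\in[0,1]$, and $T_\infty$ is $N(0,u_\infty)$ given $u_\infty$. With an independent $G$, put
$$T_1=T_\infty+\sqrt{1-u_\infty}\,G.$$
Then $T_1$ is standard normal.

*Case 1: $F\to0$.* Here $\sqrt n=o(\sigma)$. Draw $h$ uniformly from $[-M,M]$, and let $y$ be a probe of strength $h/\sqrt{nF}$.

Given $I$ and $h$, the variable $\langle y,\xi\rangle$ has mean $h\|\xi\|_2^2/\sqrt{nF}$ and variance at most $\|\xi\|_2^2$. Moreover, $\|\xi\|_2^2/n\to1$ and $(|I|-n)/\sigma\to0$ in probability. By (1),
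$$\frac{2Q_y(I)-n-p\sum_t y_t}{2\sigma}-h\to0\quad\text{in probability.}$$
Substituting $EST(Q_y,V)$ for $Q_y(I)$ gives an estimate of $h$ that is within $z+\delta$ with probability at least $\mathrm{cov}(z\sigma)-o(1)$. By (4),
$$2M\,\mathrm{cov}(z\sigma)\le\mathbf E_0\sup_a\int_{-M}^M\mathbf 1[|h-a|\le z+\delta]\,e^{hT-h^2u/2}\,dh+o(1).$$

The supremum is a continuous function of $(T,u)$. On $\{u\le2\}$ it is uniformly integrable, because $T$ is subgaussian there. The event $u>2$ contributes at most $2M\Pr[u>2]=o(1)$. We may therefore replace $(T,u)$ by its limit.

Now $e^{hT_\infty-h^2u_\infty/2}$ is the expectation of $e^{hT_1-h^2/2}$ given $(T_\infty,u_\infty)$. Moving the supremum inside this conditional expectation only increases the bound. Since $\varphi_1(w)e^{hw-h^2/2}=\varphi_1(w-h)$, Lemma A.2 gives
$$\limsup\mathrm{cov}(z\sigma)\le\Psi(z+\delta)+\frac1{2M}.$$
Let $M\to\infty$ and $\delta\to0$.

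*Case 2: $F\to F_0\in(0,1)$.* The prior is uniform, so $\|\xi\|_2^2=n(1-p)$. Work under $\mathbf E_0$. Let $s=\langle y,\xi\rangle/\sqrt n$, and let $\nu$ be the conditional law of $s$ given $(y,Z)$.

For $|g|\le1$, the expansion $\ln(1+x)=x-x^2/2+O(|x|^3)$ gives
$$L_{g\sqrt F}=(1+o(1))\int e^{gs-g^2/2}\,\nu(ds).$$
Together with (4), this shows that
$$\int e^{gs}\,\nu(ds)-\exp\Big(g\sqrt F\,T+\tfrac12g^2(1-Fu)\Big)\to0\quad\text{in probability.}$$
The pair $(T,u)$ is tight, and $Fu<1$ with probability $1-o(1)$. By Lemma A.3, the bounded-Lipschitz distance between $\nu$ and $N(\sqrt F\,T,1-Fu)$ tends to zero in probability.

Put $v=(1-F_0)/F_0$ and fix $B>0$. Choose Lipschitz functions $\omega$ and $\ell$ with
$$\mathbf 1[|s|\le B]\le\omega(s)\varphi_1(s)\le\mathbf 1[|s|\le B+1],$$
$$\mathbf 1[|s|\le(z+\delta/2)\sqrt v]\le\ell(s)\le\mathbf 1[|s|\le(z+\delta)\sqrt v].$$
By (1), an answer within $z\sigma$ yields an estimate of $s$ within $(z+o(1))\sqrt v$. The coverage guarantee holds for each pair $(I,y)$, and this pair determines $s$. We may therefore weight the guarantee by $\omega(s)$:
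$$\mathrm{cov}(z\sigma)\,\mathbf E_0\,\omega(s)\le\mathbf E_0\sup_a\int\omega(s)\ell(s-a)\,\nu(ds).$$
On the left, $\mathbf E_0\,\omega(s)\ge2B-o(1)$ by the central limit theorem.

On the right, the integrands are bounded and Lipschitz, uniformly in $a$. In the limit we can thus replace $\nu$ by $N(\sqrt{F_0}T_\infty,1-F_0u_\infty)$. This law is the average over $G$ of $N(\sqrt{F_0}T_1,1-F_0)$, and we again move the supremum inside the average.

The variables $s$ and $w=T_1/\sqrt{F_0}$ now have joint density $\varphi_1(s)\varphi_v(w-s)$. By Lemma A.2, the limit of the right side is at most $(2B+2)\Psi(z+\delta)+\sqrt v$. Let $B\to\infty$ and $\delta\to0$. ∎

### 3.2 Impossibility for $(d,\gamma)$-Privacy and Differential Privacy

**Theorem 3.2.** *Suppose $\liminf K_\pm>1$. Put $\chi=(K_+-1)(1-1/K_-)$ and $\sigma^2=m/(4\chi)$, and assume $\sigma\to\infty$ and $\sigma=o(n)$. On instances of size at most $n$, every $(K_+,K_-)$-bounded algorithm has $\limsup\mathrm{cov}(z\sigma)\le\Psi(z)$.*

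**Proof:** Choose $n'$ with $\sigma\ll n'\ll\min(\sigma^2,n)$. We apply Theorem 3.1 with $n'$ in place of $n$, the product prior with $p=n'/m$, and $F=p\chi$. Then
$$F=\frac{n'}{4\sigma^2}\to0,\qquad n'F\to\infty,\qquad\frac{n'(1-F)}{4F}\sim\sigma^2.$$
Also $|I|\le n$ with probability $1-o(1)$. It remains to check (3).

Given the probes alone, the tuples are still independent, with odds $(1+o(1))p$ by (2). The view multiplies these odds by a factor in $[1/K_-,K_+]$. Since $pK_+=O(F)=o(1)$, it follows that $-pc_-\le b_t\le pc_+$, for deterministic $c_+\sim K_+-1$ and $c_-\sim1-1/K_-$.

Summing $(b_t+pc_-)(pc_+-b_t)\ge0$ over $t$ gives
$$\|b\|_2^2\le mp^2c_+c_-+p(c_+-c_-)\sum_tb_t.$$
The first term is $(1+o(1))n'F$. We also have $\mathbf E|\sum_tb_t|\le\mathbf E\big||I|-n'\big|\le\sqrt{n'}$. So the second term has expected absolute value $O(F\sqrt{n'})=o(n'F)$. ∎

**Theorem 3.3.** *Suppose $\liminf\epsilon>0$ and $e^\epsilon=o(m/n)$. Put $\sigma^2=me^\epsilon/(e^\epsilon-1)^2$, and assume $\sigma=o(n)$. On $n$-sets, every $\epsilon$-indistinguishable algorithm has $\limsup\mathrm{cov}(z\sigma)\le\Psi(z)$.*

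**Proof:** Use the uniform prior, and write $\pi_t=\Pr[t\in I\mid Z]$. By (2), replacing a tuple changes the posterior probability of an instance by a factor of at most $R'=(1+o(1))e^\epsilon$. Summing over the instances that contain $t$ but not $t'$, and adding those that contain both, gives $\pi_t\le R'\pi_{t'}$.

So the $\pi_t$ lie in an interval $[a,R'a]$, and their average is $p$. Hence
$$\|b\|_2^2\le m(R'a-p)(p-a)\le mp^2\frac{(R'-1)^2}{4R'}.$$
Apply Theorem 3.1 with $F=p(e^\epsilon-1)^2/(4e^\epsilon)=n/(4\sigma^2)\to0$. ∎

## 4 Algorithm

We use the insert-remove algorithm of [1], with new parameters and a centered estimator. Each $t\in I$ enters $V$ with probability $\alpha$, and each $t\notin I$ with probability $\beta$, independently. We also publish an estimate $\tilde n$ of $|I|$. There are two settings.

**(a)** In the setting of Theorem 3.2, assume also that $K_+=O(K_-)$. Put $\tilde K_\pm=K_\pm e^{-1/\sqrt\sigma}$ and
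$$\beta=\frac{1-1/\tilde K_-}{\tilde K_+-1/\tilde K_-},\qquad\alpha=\tilde K_+\beta.$$
Let $\tilde n=|I|+N$, where $N$ is an independent integer with $\Pr[N=i]\propto e^{-|i|/\sqrt\sigma}$.

**(b)** In the setting of Theorem 3.3, take $\alpha=1/2$, $\beta=1/(1+e^\epsilon)$ and $\tilde n=n$. These probabilities are also used in the local model [18].

### 4.1 Privacy Analysis

**Theorem 4.1.** *For large $n$, algorithm (a) is $(K_+,K_-)$-bounded, and algorithm (b) is $\epsilon$-indistinguishable.*

**Proof:** In (a), adding a tuple multiplies the probability of $V$ by $\alpha/\beta=\tilde K_+$ or by $(1-\alpha)/(1-\beta)=1/\tilde K_-$. It multiplies the probability of $\tilde n$ by $e^{\pm1/\sqrt\sigma}$. In (b), for fixed $V$ the probability $\Pr[V\mid I]$ is proportional to $e^{\epsilon|V\cap I|}$. ∎

### 4.2 Utility Analysis

The estimator is
$$EST(Q,V)=\frac{\tilde n}2+\sum_{t\in D}\Big(\mathbf 1[t\in Q]-\frac12\Big)\frac{\mathbf 1[t\in V]-\beta}{\alpha-\beta}. \tag{5}$$

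**Theorem 4.2.** *In settings (a) and (b), the optimal error is the $\sigma$ of Theorems 3.2 and 3.3 respectively.*

**Proof:** The error of (5) is $(\tilde n-|I|)/2$ plus a sum of independent centered terms. For every $Q$, this sum has variance
$$\frac{|I|\,\alpha(1-\alpha)+(m-|I|)\,\beta(1-\beta)}{4(\alpha-\beta)^2}. \tag{6}$$

In (a), $(\alpha-\beta)^2/(\beta(1-\beta))\sim\chi$ and $\alpha(1-\alpha)=O(\beta(1-\beta))$. Since $|I|=o(m)$, the variance is $(1+o(1))\sigma^2$. Also $N/\sigma\to0$ in probability. In (b), the variance is $\sigma^2+O(n)=(1+o(1))\sigma^2$.

In both cases $\alpha-\beta$ is bounded away from zero, so the terms are bounded. The Berry–Esseen theorem gives $\mathrm{cov}(z\sigma)\to\Psi(z)$. Theorems 3.2, 3.3 and 4.1 complete the proof. ∎

With Proposition 2.4, this proves the first two rows of Table 1. It also proves the third row when $e^\epsilon=o(m/n)$.

### 4.3 Discussion

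The case study in [1] takes $d=10n/m$ and $\gamma=0.2$. At 95% confidence, the bound proved there is about $94\sqrt n$. An exact variance calculation for the parameters recommended there, with the same estimator, lowers this to about $28\sqrt n$. Theorem 4.2 shows that the limiting optimum over all algorithms is about $1.96\sqrt{10n}\approx6.2\sqrt n$.

## 5 Tuple Correlations

We now consider exclusive adversaries, under the assumptions
$$d\to0,\qquad\liminf dm/n>1,\qquad dm=o(n^2),\qquad k/n\to\tau\in(0,1]. \tag{7}$$
Put
$$R=\frac{\gamma(1-d)}{d(1-\gamma)},\qquad\lambda=\frac{Rn}m,\qquad\alpha^*=\frac{\sqrt{1+\lambda}}{1+\sqrt{1+\lambda}}.$$
Then $R\to\infty$, $\lambda=O(1)$ and $\lambda n\to\infty$.

**Theorem 5.1.** *Under (7), the optimal error of $(d,\gamma,k)$-safe algorithms on $n$-sets is given by*
$$\sigma^2=\frac n4\left[\frac{1-\alpha}\alpha+\frac1{\lambda\alpha(1-\alpha)}\right],\qquad\alpha=\min(\tau,\alpha^*).$$

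The bracket equals $\frac1\lambda\big(\frac{1+\lambda}\alpha+\frac1{1-\alpha}\big)-1$. This is convex in $\alpha$ and is minimized at $\alpha^*$, so the formula agrees with Table 1. For $\tau\ge\alpha^*$ it becomes
$$\sigma^2=\frac{n\,(1+\sqrt{1+\lambda})}{2\lambda}. \tag{8}$$
Thus independence beyond order $\alpha^*n$ gives the curator no further gain in the leading term.

### 5.1 Positive Results for Exclusive Adversaries

Take $\alpha=\min(k/n,\alpha^*)-n^{-1/3}$ and $\beta=\frac{\alpha}{(1-\alpha)(R-1)}$. The *capped* algorithm has three steps.

1. Form $S\subseteq I$ by keeping each tuple independently with probability $\alpha$, conditioned on $|S|\le k-1$.
2. Form $W\subseteq D$ by including each tuple independently with probability $\beta$.
3. Publish $V=S\cup W$.

**Privacy.** Summing over $S$ gives
$$\Pr[V\mid I]=c_V\sum_{S\subseteq V\cap I,\ |S|\le k-1}(R-1)^{|S|},$$
where $c_V$ does not depend on the $n$-set $I$. Write $I=\{X_1,\dots,X_n\}$ and fix $i$. The sum equals
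$$P_{k-1}+(R-1)\,\mathbf 1[X_i\in V]\,P_{k-2},\qquad P_j=\sum_{B\subseteq[n]\setminus\{i\},\ |B|\le j}(R-1)^{|B|}\prod_{l\in B}\mathbf 1[X_l\in V].$$
Since $0\le P_{k-2}\le P_{k-1}$, the algorithm is $(\ln R)$-indistinguishable.

Each product involves at most $k-1$ individuals. For a $(d,k)$-exclusive adversary it is therefore independent of $X_i$. So for every possible value $t$ of $X_i$,
$$c_V\,\mathbf EP_{k-1}\le\Pr[V\mid X_i=t]\le R\,c_V\,\mathbf EP_{k-1}.$$
The odds of any tuple thus change by a factor of at most $R$, in either direction. A prior of at most $d$ gives a posterior of at most $\gamma$, so the algorithm is safe.

**Utility.** By Hoeffding's inequality, the conditioning in step 1 removes an event of probability $o(1)$. Without it, we have the insert-remove algorithm with parameters $\alpha+(1-\alpha)\beta$ and $\beta$. Use (5) with these parameters and $\tilde n=n$. Since $\beta\to0$, the variance (6) is asymptotic to
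$$\frac{n\alpha(1-\alpha)+m\beta}{4\alpha^2}\sim\sigma^2.$$
The Berry–Esseen theorem gives $\mathrm{cov}(z\sigma)\to\Psi(z)$. This analysis uses only $R\to\infty$, $\lambda=O(1)$ and $k/n\to\tau>0$.

### 5.2 Impossibility Results for Exclusive Adversaries

Define
$$\bar\pi(\alpha)=\frac{\lambda(1-\alpha)}{1+\lambda(1-\alpha)},\qquad F=\max_{0\le\alpha\le\tau}\alpha\,\bar\pi(\alpha).$$
Then $F=\Theta(\lambda)$ and $F\le\lambda/(1+\lambda)$, and $n(1-F)/(4F)$ is the $\sigma^2$ of Theorem 5.1. By Theorem 3.1, it suffices to prove (3) for every safe algorithm under the uniform prior.

Fix $M$, $j$, a constant $\eta\in(0,1)$, and any value of $Z$. Probabilities and expectations below refer to the posterior, and $\pi_t=\Pr[t\in I\mid Z]$. Let
$$H=\{t:\pi_t>\eta\lambda\},\qquad\hat\alpha=|I\cap H|/n.$$
Thus $H$ is the set of suspected tuples, and $\hat\alpha$ is the fraction of the database that it captures. The next lemma limits this fraction. It also shows that capturing more of the database forces a lower density of true tuples among the suspects. It is proved in Appendix B.

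**Lemma 5.2.** *For large $n$, uniformly in $Z$:*

1. *$\pi_t\le2\lambda$ for all $t$.*
2. *$\hat\alpha\le\tau+\eta$, except with probability $e^{-\Omega(n)}$.*
3. *For each $B\subseteq H$, we have $|I\cap B|\le\bar\pi(\hat\alpha)|B|+\eta^2n$, except with probability $e^{-\Omega(n)}$.*

By part 1, we can split $H$ into at most $2/\eta$ nonempty sets $H_l$, on each of which $\pi_t$ varies by at most $\eta\lambda$. Put $a_l=|I\cap H_l|$. For $t\in H_l$ we have $\pi_t\le\mathbf Ea_l/|H_l|+\eta\lambda$. Since $\sum_t\pi_t=n$,
$$\sum_t\pi_t^2\le\eta\lambda n+\sum_l\frac{(\mathbf Ea_l)^2}{|H_l|}\le\eta\lambda n+\mathbf E\sum_l\frac{a_l^2}{|H_l|}.$$
The last sum is always at most $n$, so the exceptional events of parts 2 and 3 contribute $o(1)$. Outside these events,
$$\sum_l\frac{a_l^2}{|H_l|}\le n\hat\alpha\,\bar\pi(\hat\alpha)+\eta^2n\sum_l\frac{a_l}{|H_l|}.$$
The function $\bar\pi$ is decreasing and at most $\lambda$, so the first term is at most $n(F+\eta\lambda)$. By part 1, the second term has expectation at most $4\eta\lambda n$. Therefore
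$$\|b\|_2^2=\sum_t\pi_t^2-np\le nF+6\eta\lambda n+o(1).$$
Since $\eta$ is arbitrary and $F=\Theta(\lambda)$, this proves (3), and with it Theorem 5.1. ∎

### 5.3 Consequences

**Corollary 5.3.** *Assume the conditions on $d$ in (7), and let $k=o(n)$. Every $(d,\gamma,k)$-safe algorithm has $\mathrm{cov}(C\sqrt{dm})\to0$ for every constant $C$. In particular, it is not useful.*

**Proof:** For every $\tau\in(0,1)$ and large $n$, the algorithm is $(d,\gamma,\lceil\tau n\rceil)$-safe. The corresponding variance in Theorem 5.1 is at least $n/(4\lambda\tau)=\Omega(dm/\tau)$. Let $\tau\to0$. ∎

Definition 5.2 of [1] asks only for pairwise independence between different sets of the partition. Corollary 5.3 shows that Theorem 5.3 of [1] fails under that literal reading, and that no other useful algorithm can repair it. The proof given there uses mutual independence.

**Corollary 5.4.** *Suppose $\liminf\epsilon>0$, $e^\epsilon=O(m/n)$ and $m/e^\epsilon=o(n^2)$. The optimal error of $\epsilon$-indistinguishable algorithms on $n$-sets is given by the third row of Table 1.*

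**Proof:** Put $R=e^\epsilon$ and $\lambda=Rn/m$. For the upper bound, use algorithm (b) when $R<\sqrt{m/n}$. Otherwise use the capped algorithm with $k=n$, whose variance is asymptotic to (8).

For the lower bound, pass to a subsequence on which $\lambda\to\lambda_0$. If $\lambda_0=0$, apply Theorem 3.3. Otherwise fix $\gamma$ with $\gamma/(1-\gamma)>\lambda_0$, and define $d$ by $R=\frac{\gamma(1-d)}{d(1-\gamma)}$. Then (7) holds with $k=n$.

When the $X_i$ are mutually independent, indistinguishability gives $\Pr[V\mid X_i=t]\le R\Pr[V\mid X_i=t']$. So the algorithm is $(d,\gamma,n)$-safe, and Theorem 5.1 gives the lower bound (8). ∎

## 6 Conclusions

In the ranges of Table 1, random insertions and deletions achieve the best possible worst-case confidence intervals, at every confidence level. Against $k$-wise independent exclusive adversaries, the only change needed is to keep fewer than $k$ true tuples.

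The results are asymptotic. They concern sets of tuples, and privacy guarantees that hold for every view. We have not determined the constants for multisets, for approximate privacy, or for $\epsilon\to0$. For $k=o(n)$ we have proved only a lower bound.

## A The Strong Impossibility Result

**Lemma A.1.** *Under the hypotheses of Theorem 3.1, for each fixed $M$ there is a choice $j=j(n)$ for which both (3) and (4) hold.*

**Proof:** Put $\theta=M/\sqrt{nF}$. Let $y,y^1,y^2,\dots$ be probes of strength $\theta$, and let $Z_j=(V,y^1,\dots,y^j)$. Choose $J=J(n)\to\infty$ so slowly that (3) holds uniformly for $j\le J$.

Writing $\mathrm{MI}$ for mutual information, put
$$\Phi_j=\sum_t\mathrm{MI}(y_t;Z_j).$$
The sign $y_t$ is unbiased, and given $Z_j$ it has mean $\theta b_t$. Relative entropy is at most the $\chi^2$-divergence, so $0\le\Phi_j\le\theta^2\,\mathbf E\|b\|_2^2\le M^2+o(1)$.

Order the domain. The expected relative entropy between the law of $y$ given $Z_j$ and the product of its marginals is
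$$\sum_t\mathrm{MI}(y_t;y_{<t}\mid Z_j)=\sum_t\mathrm{MI}(y_t;y^{j+1}_{<t}\mid Z_j)\le\sum_t\mathrm{MI}(y_t;y^{j+1}\mid Z_j)=\Phi_{j+1}-\Phi_j.$$
The first equality holds because $(y_t,y_{<t},Z_j)$ and $(y_t,y^{j+1}_{<t},Z_j)$ have the same law given $I$.

For some $j<J$ the right side is $O(M^2/J)=o(1)$. Take $Z=Z_j$. By Pinsker's inequality, the law of $y$ given $Z$ is within expected total variation $o(1)$ of the product law with means $\theta b_t$.

Now multiply the coordinates by independent signs of mean $h/M$. This turns $y$ into a probe of strength $h/\sqrt{nF}$, and it cannot increase total variation. Hence
$$\sup_{|h|\le M}\mathbf E_0\Big|L_h-\prod_t\big(1+hb_ty_t/\sqrt{nF}\big)\Big|\to0.$$
On $\{u\le2\}$ we have $\sum_t|\theta b_t|^3\le2M^2\theta\to0$. So the product equals $(1+o(1))e^{hT-h^2u/2}$ there, uniformly. Both the product and the exponential have mean at most $1$ given $Z$, and $\Pr[u>2]\to0$. This proves (4). ∎

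**Lemma A.2.** *For all $v,B,z>0$,*
$$\int_{\mathbb R}\sup_a\int_{-B}^B\mathbf 1[|s-a|\le z\sqrt v]\,\varphi_v(w-s)\,ds\,dw\le2B\,\Psi(z)+\sqrt v.$$

**Proof:** For $|w|\le B$ the inner integral is at most $\Psi(z)$, since among intervals of a given length the centered one has the largest Gaussian mass. For $|w|>B$ it is at most $\Pr[\sqrt v\,G\ge|w|-B]$. The integral of this bound over $|w|>B$ is $\sqrt{2v/\pi}$. ∎

**Lemma A.3.** *Let $\mathcal G$ be a set of normal laws with bounded means and variances, and let $\delta>0$. There are $\delta'>0$ and a finite set $\Gamma\subset[-1,1]$ with the following property. If the moment generating functions of a law $\nu$ and of some $\nu'\in\mathcal G$ differ by at most $\delta'$ on $\Gamma$, then their bounded-Lipschitz distance is at most $\delta$.*

**Proof:** Otherwise, take counterexamples $(\nu_i,\nu_i')$ with $\delta'\to0$ and with $\Gamma$ increasing to the rationals in $[-1,1]$. Along a subsequence, the parameters of $\nu'_i$ converge to those of a possibly degenerate normal law $\nu'$. The generating functions of $\nu_i$ converge to that of $\nu'$ at the rationals, and hence on $(-1,1)$ by convexity. Convergence of moment generating functions on a neighborhood of zero implies weak convergence [19]. So both sequences converge weakly to $\nu'$, a contradiction. ∎

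## B Tuple Correlations

Assume (7), and fix a $(d,\gamma,k)$-safe algorithm and a view $V$. Write $f(I)=\Pr[V\mid I]$, and let $\bar f$ be the average of $f$ over all $n$-sets.

**Lemma B.1.** *If $t\in I$ and $U\subseteq D\setminus I$ has $|U|\ge1/d$, then*
$$f(I)\le\frac R{|U|}\sum_{t'\in U}f(I-t+t').$$

**Proof:** Consider an adversary who knows $I-t$. The remaining tuple is $t$ with probability $d$, and is otherwise uniform on $U$. This adversary is $(d,k)$-exclusive. The inequality says that its posterior odds on $t$ are at most $\gamma/(1-\gamma)$. ∎

**Lemma B.2.** *Every $n$-set $I$ satisfies $f(I)\le d^{-(k+1)}e^{O(n)}\bar f$.*

**Proof:** Put $q=\lceil1/d\rceil$ and $k'=\min(k,n-1)$. By (7), $nq\le m$ for large $n$.

We use a standard small sample space argument [20]. The distributions on $\mathbb Z_q^{n-1}$ in which any $k'$ coordinates are independent and uniform form a nonempty polytope. It is defined by nonnegativity and at most $2^nq^k$ linear equations, so a vertex has at most $2^nq^k$ atoms. After a translation we obtain such a distribution $\mu$ with $\mu(0)\ge2^{-n}q^{-k}$.

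Let $I=\{t_1,\dots,t_n\}$. Take $n$ disjoint lists of $q$ tuples, each indexed by $\mathbb Z_q$, with $t_i$ at position $0$ of list $i$. The adversary draws $X_1$ uniformly from the first list. If $X_1=t_1$, it draws $(X_2,\dots,X_n)$ from $\mu$. Otherwise it draws them independently and uniformly from their lists. Unlisted tuples have probability zero.

This adversary is $(d,k)$-exclusive. Safety for $t_1$ gives
$$\frac{\mu(0)}q\,f(I)\le\frac\gamma{1-\gamma}\,\mathbf Ef(I'), \tag{9}$$
where $I'$ takes one independent uniform tuple from each list.

Average (9) over lists whose other entries are drawn uniformly, without replacement, from $D\setminus I$. Then $I'=S\cup U$, where $S$ contains each $t_i$ independently with probability $1/q$, and $U$ is a uniform $(n-|S|)$-subset of $D\setminus I$.

Let $A(S)=\mathbf E_Uf(S\cup U)$. Lemma B.1, with replacements from $D\setminus(I\cup U)$, gives $A(S)\le R\,A(S-t)$ for $t\in S$. Therefore
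$$\mathbf Ef(I')\le(1+R/q)^nA(\emptyset)\le(1+R/q)^n\,\frac{\binom mn}{\binom{m-n}n}\,\bar f=e^{O(n)}\bar f,$$
because $R/q=O(1)$ and $n=o(m)$. Substitute this in (9) and use $q\le2/d$. ∎

**Proof of Lemma 5.2:** Since $\sum_t\pi_t=n$, we have $|H|\le n/(\eta\lambda)=m/(\eta R)=O(dm)$. Implied constants may depend on $\eta$.

*Part 2.* By Lemma B.2 and (2), the posterior is at most $d^{-(k+1)}e^{O(n)}$ times the uniform distribution. Under the uniform distribution,
$$\Pr[|I\cap H|\ge i]\le2^n(|H|/m)^i\le e^{O(n)}d^{\,i}\qquad(i\le n).$$
So $\hat\alpha>\tau+\eta$ has posterior probability at most $e^{O(n)}d^{\,\eta n-o(n)}$. This is $e^{-\Omega(n)}$ because $d\to0$.

*A switching inequality.* Let $B\subseteq H'$ with $|H'|=o(m)$. Let $P(a,c)$ be the posterior probability that $|I\cap B|=a$ and $|I\cap(H'\setminus B)|=c$. By (2), the posterior satisfies Lemma B.1 with $(1+o(1))R$ in place of $R$.

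Apply it with $U=D\setminus(H'\cup I)$, which has size $(1-o(1))m$. Sum over all $I$ of type $(a,c)$ and all $t\in I\cap B$. An instance of type $(a-1,c)$ arises $(|B|-a+1)(n-a-c+1)$ times on the right. Thus, for some $\lambda'=(1+o(1))\lambda$,
$$a\,P(a,c)\le\Lambda(a)\,P(a-1,c),\qquad\Lambda(a)=\frac{\lambda'(|B|-a+1)(n-a-c+1)}n. \tag{10}$$

*Part 1.* Take $B=H'=\{t\}$, $a=1$ and $c=0$. Then (10) gives $\pi_t\le\lambda'\le2\lambda$.

*Part 3.* Take $H'=H$. Consider a feasible type $(a,c)$ with $a>\bar\pi(\alpha)|B|+\eta^2n$, where $\alpha=(a+c)/n$. Then
$$a-\lambda(1-\alpha)(|B|-a)=\big(1+\lambda(1-\alpha)\big)\big(a-\bar\pi(\alpha)|B|\big)>\eta^2n.$$
Since $\lambda=O(1)$ and $\lambda|B|\le n/\eta$, we have $\Lambda(a)=\lambda(1-\alpha)(|B|-a)+o(n)$. For the same reason, consecutive values of $\Lambda$ differ by $O(1)$.

So there is a constant $c_1\in(0,\eta^2/2)$ such that, for large $n$,
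$$\Lambda(i)\le i-\eta^2n/2\le(1-\eta^2/2)\,i\qquad\text{whenever }a-c_1n<i\le a.$$
Iterating (10) gives $P(a,c)\le(1-\eta^2/2)^{\lfloor c_1n\rfloor}$. Summing over at most $(n+1)^2$ types completes the proof. ∎
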